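\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,parskip}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\x}{\bm{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{Tr}

\title{A Short Proof of the Generalisation Benefit\\ for Equivariant Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging a predictor over a symmetry of the task can lower its test error.
For minimum-norm least squares with Gaussian inputs, Elesedy and Zaidi found the
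expected improvement exactly, by a calculation with fourth-order tensors and
Wishart matrices. We give a short, self-contained proof of their theorem for
every compact group and every sample size. It rests on the observation that, in
the directions removed by averaging, the signal passes only through the traceless
part of a random projection. The second moments of that part are described by one
constant, which can be found by counting dimensions.
\end{abstract}

\section{Introduction}
Building a known symmetry into a model is a common way to make better use of
limited data. The theoretical support for this practice often takes the form of
improved upper bounds on the risk, and two upper bounds cannot tell us which of
two predictors is better. \citet{ez} settled the matter for linear regression.
They calculated exactly how much the expected test error falls when the
minimum-norm least-squares predictor is replaced by its average over a compact
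group.

Their formula is compact, but its derivation runs through several pages of index
contractions and draws on outside results from invariant theory and multivariate
statistics. This paper shows that the spectral theorem, Parseval's identity and
one elementary integral suffice.

\subsection{Our Contributions}
We give a new proof of the main result of \citet[Theorem~13]{ez}, stated below as
Theorem~\ref{thm:main}. Let $\Theta\in\R^{d\times k}$ be the weights of an
equivariant linear target and let $A$ be the orthogonal complement of the
equivariant matrices. The test error saved by averaging an estimate $W$ is
proportional to the sum of $\inner{W}{U}^2$ over an orthonormal basis of $A$.
Without noise, $W=P\Theta$, where $P$ projects onto the span of the $n$ training
inputs. For $U\in A$ we then have
\[
    \inner{W}{U}=\inner{P}{U\Theta^\top}
    \qquad\text{and}\qquad
    \tr(U\Theta^\top)=\inner{\Theta}{U}=0 .
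\]
So $P$ is only ever tested against traceless matrices. When $n<d$, the traceless
part of $P$ has squared norm $n(d-n)/d$, and on average this is shared equally
among $(d-1)(d+2)/2$ dimensions. That accounts for the coefficient in the
theorem. The characters of the group appear at the end, from the trace of a
single explicit operator.

The argument dispenses with the three technical components of the original proof.
\begin{itemize}
    \item The tensor $\E[P\otimes P]$, found there from the classification of
    isotropic $4$-tensors and a system of three equations, is replaced by the
    dimension count above (Lemma~\ref{lem:traceless}).
    \item The three contractions of a product of two averaging tensors, with
    their double integrals over the group, are replaced by the two-line trace
    calculation~\eqref{eq:character}.
    \item Two quoted formulas for inverse Wishart means, and the Wishart
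    eigenvalue density used at the interpolation threshold, are replaced by one
    standard distance argument that covers all sample sizes
    (Lemma~\ref{lem:inverse}).
\end{itemize}
Section~\ref{sec:structure} contains the two structural lemmas and
Section~\ref{sec:benefit} proves the theorem. The distance argument is given in
full in Appendix~\ref{sec:facts}. No result of \citet{ez} is assumed.

\section{Related Work}
\paragraph{Symmetry and Generalisation}
The theorem is due to \citet{ez} and is presented again in the thesis of
\citet{thesis}; our comparisons are with the 2021 text. We keep two of its ideas:
the gap is the squared norm of the anti-symmetric part of the predictor, and the
estimate splits into signal and noise. Earlier, \citet{cdl} calculated the risk
of averaged least squares for a fixed design of full column rank. Later work
gives a lower bound on the gap for invariant kernel ridge regression
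\citep{kernel} and treats invariant linear regression when the input distribution
is not symmetric \citep{lawrence}. We are not aware of an earlier simplified
proof of the full equivariant formula.

\paragraph{Random Matrices}
Neither of the two moment identities that we prove is new.
Lemma~\ref{lem:traceless} is a consequence of the formula for $\E[P\otimes P]$ in
\citet[Lemma~22]{ez}, which they credit to Will Sawin. It is also an instance of
Schur's lemma, since the traceless symmetric matrices form an irreducible
representation of $O(d)$. Our proof needs neither fact. It borrows the usual
device of diagonalising a quadratic form before averaging it over the sphere
\citep[e.g.][Appendix~B.2]{mmb}, followed by the variance calculation familiar
from sampling without replacement. Lemma~\ref{lem:inverse} restates the mean of
an inverse Wishart matrix and its singular counterpart \citep{cf}. We derive it
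by the argument behind the negative second moment identity of
\citet[Lemma~A.4]{tv}. Our contribution is the reduction of the theorem to these
scalar identities and a trace.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation and Technicalities}
Matrices carry the inner product $\inner{M}{N}=\tr(M^\top N)$ and the
corresponding Frobenius norm $\norm{\cdot}$, and $M^+$ is the Moore--Penrose
pseudo-inverse. Expectations of non-negative quantities take values in
$[0,\infty]$, with $0\cdot\infty=0$. We also write $\tr$ for the trace of a linear
operator on $\R^{d\times k}$. For $M\in\R^{d\times d}$, $N\in\R^{k\times k}$ and
$K,L\in\R^{d\times k}$,
\begin{equation}\label{eq:traces}
    \tr(U\mapsto MUN)=\tr(M)\tr(N),
    \qquad
    \tr(U\mapsto KU^\top L)=\inner{K}{L},
\end{equation}
because the images of $e_ie_j^\top$ have $(i,j)$ entries $M_{ii}N_{jj}$ and
$K_{ij}L_{ij}$ respectively.

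\paragraph{Equivariance}
Let $\G$ be a compact group. Its Haar probability measure $\lambda$ is invariant
under translations and inversion. Let $\phi:\G\to O(d)$ and $\psi:\G\to O(k)$ be
measurable representations with characters $\chi_\phi=\tr\phi$ and
$\chi_\psi=\tr\psi$, and put
$(\chi_\psi|\chi_\phi)=\int_\G\chi_\psi\chi_\phi\dd\lambda$. The predictor
$f_U(x)=U^\top x$ is equivariant if $f_U(\phi(g)x)=\psi(g)f_U(x)$ for all $g$ and
$x$. Equivalently, $U$ belongs to
\[
    S=\{U\in\R^{d\times k}:\ \phi(g)U=U\psi(g)\text{ for all }g\in\G\}.
\]
Following \citet{ez}, we call the elements of $S$ \emph{symmetric} weights and
those of $A=S^\perp$ \emph{anti-symmetric} weights. A symmetric $d\times d$
matrix still means one that equals its transpose.

\paragraph{The Regression Problem}
Throughout, $X\sim\mathcal{N}(0,\sigma_X^2I_d)$ with $\sigma_X>0$, and
$Y=\Theta^\top X+\xi$ with $\Theta\in S$. The noise $\xi$ is independent of $X$
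and satisfies $\E[\xi]=0$ and $\E[\xi\xi^\top]=\sigma_\xi^2I_k$ with
$\sigma_\xi<\infty$. It need not be Gaussian. Stack $n\ge1$ independent copies of
$(X,Y,\xi)$ as the rows of $\x$, $\bm{Y}$ and $\bm{\xi}$. The minimum-norm
least-squares estimate is
\begin{equation}\label{eq:ls}
    W=\x^+\bm{Y}=P\Theta+\x^+\bm{\xi},
\end{equation}
where $P=\x^+\x$ is the orthogonal projection onto the row space of $\x$. Almost
surely $P$ has rank $\min(n,d)$. The \emph{generalisation gap} between two
predictors is
\[
    \Delta(f,f')=\E[\norm{Y-f(X)}^2]-\E[\norm{Y-f'(X)}^2],
\]
where the expectations are over a fresh pair $(X,Y)$ only. The results involve
two constants,
\[
    \beta=\begin{cases}
        \dfrac{n(d-n)}{d(d-1)(d+2)} & n<d\\[2ex]
        0 & n\ge d
    \end{cases}
    \qquad\text{and}\qquad
    r=\begin{cases}
        \dfrac{\min(n,d)}{d\,(|n-d|-1)} & |n-d|>1\\[2ex]
        \infty & |n-d|\le1 .
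    \end{cases}
\]

\section{Anti-Symmetric Weights and Traceless Matrices}\label{sec:structure}
\subsection{Averaging}
The group acts orthogonally on $\R^{d\times k}$ by
$\rho(g)U=\phi(g)U\psi(g)^\top$, and $S$ is the set of fixed points. Define
$\Psi=\int_\G\rho(g)\dd\lambda(g)$ and $\overline{W}=\Psi W$. Then
$f_{\overline{W}}(x)=\int_\G\psi(g^{-1})f_W(\phi(g)x)\dd\lambda(g)$ is the
averaged predictor. Fix an orthonormal basis $(U_j)$ of $A$.

\begin{lemma}\label{lem:gap}
    The operator $\Psi$ is the orthogonal projection onto $S$, and
    \[
        \Delta(f_W,f_{\overline{W}})=\sigma_X^2\sum_j\inner{W}{U_j}^2 .
    \]
\end{lemma}
\begin{proof}
    The operator $\Psi$ fixes each element of $S$. It maps into $S$ because
    $\rho(h)\Psi=\Psi$ for all $h\in\G$, and it is self-adjoint because $\rho(g)$
    has adjoint $\rho(g^{-1})$. This proves the first claim. The test error of
    $f_U$ is $\sigma_X^2\norm{U-\Theta}^2+k\sigma_\xi^2$. Since
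    $W-\overline{W}\in A$ and $\overline{W}-\Theta\in S$, Pythagoras' theorem
    shows that the gap is $\sigma_X^2\norm{W-\overline{W}}^2$. Expand this in the
    basis $(U_j)$.
\end{proof}

\subsection{Random Projections in Traceless Directions}
Every $U\in A$ is orthogonal to $\Theta$, which says that $U\Theta^\top$ is
traceless. The next lemma is therefore all that we need to know about $P$.

\begin{lemma}\label{lem:traceless}
    If $B\in\R^{d\times d}$ has trace zero, then
    $\E[\inner{P}{B}^2]=\beta\inner{B}{B+B^\top}$.
\end{lemma}
\begin{proof}
    If $n\ge d$ then $P=I$ and both sides vanish, so let $n<d$. Neither side
    changes when $B$ is replaced by $(B+B^\top)/2$, so we may take $B$ symmetric,
    with eigenvalues $b_1,\dots,b_d$ that sum to zero.

    For $R\in O(d)$, the matrix $\x R$ has the same law as $\x$, so $R^\top PR$
    has the same law as $P$. We may therefore take $B$ diagonal. Choosing $R$ to
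    be a permutation shows that $p=\E[P_{ii}^2]$ and $q=\E[P_{ii}P_{jj}]$ do not
    depend on the indices $i\ne j$. Hence
    \[
        \E[\inner{P}{B}^2]
        =\E\Big[\Big(\sum_i b_iP_{ii}\Big)^2\Big]
        =(p-q)\sum_i b_i^2+q\Big(\sum_i b_i\Big)^2
        =(p-q)\norm{B}^2 .
    \]
    Sum this identity over an orthonormal basis of the traceless symmetric
    matrices. That space has dimension $(d-1)(d+2)/2$ and the component of $P$ in
    it is $P-\frac{n}{d}I$, so Parseval's identity gives
    \[
        (p-q)\,\frac{(d-1)(d+2)}{2}
        =\E\big[\norm{P-\tfrac{n}{d}I}^2\big]=\frac{n(d-n)}{d}.
    \]
    Thus $p-q=2\beta$, as required.
\end{proof}

\section{Generalisation Benefit from Averaging}\label{sec:benefit}
We first calculate the expected gap one direction at a time. The noise is handled
by the identity
\begin{equation}\label{eq:inverse}
    \sigma_X^2\E[\norm{(\x^+)^\top U}^2]=r\norm{U}^2
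    \qquad\text{for all }U\in\R^{d\times k},
\end{equation}
which is Lemma~\ref{lem:inverse}. The signal is described by the linear operator
\[
    T:\R^{d\times k}\to\R^{d\times k},
    \qquad
    TU=(U\Theta^\top+\Theta U^\top)\Theta .
\]

\begin{proposition}\label{prop:gap}
    For every $n\ge1$,
    \[
        \E[\Delta(f_W,f_{\overline{W}})]
        =\sigma_X^2\,\beta\sum_j\inner{U_j}{TU_j}+\sigma_\xi^2\,r\dim A ,
    \]
    and both terms are non-negative.
\end{proposition}
\begin{proof}
    Let $U\in A$ have unit norm. By~\eqref{eq:ls},
    $\inner{W}{U}=\inner{P}{U\Theta^\top}+\inner{\bm{\xi}}{(\x^+)^\top U}$. The
    matrix $\bm{\xi}$ is independent of $\x$, and its entries are centred and
    uncorrelated with variance $\sigma_\xi^2$. Therefore
    \[
        \E[\inner{W}{U}^2\mid\x]
        =\inner{P}{U\Theta^\top}^2+\sigma_\xi^2\norm{(\x^+)^\top U}^2 .
    \]
    Both terms are non-negative. As $U\Theta^\top$ is traceless,
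    Lemma~\ref{lem:traceless} shows that the first has mean
    $\beta\inner{U\Theta^\top}{U\Theta^\top+\Theta U^\top}=\beta\inner{U}{TU}$.
    By~\eqref{eq:inverse} the second has mean $\sigma_\xi^2r/\sigma_X^2$. Sum
    over $U=U_j$ and apply Lemma~\ref{lem:gap}.
\end{proof}

\subsection{Invariant Targets}
The invariant case \citep[Theorem~7]{ez} can be read off at once. The proof of
the main theorem does not depend on it.

\begin{corollary}\label{cor:invariant}
    If $k=1$ and $\psi$ is trivial, then
    $\E[\Delta(f_W,f_{\overline{W}})]
    =(\sigma_X^2\beta\norm{\Theta}^2+\sigma_\xi^2r)\dim A$.
\end{corollary}
\begin{proof}
    For $U\in A$ the scalar $U^\top\Theta$ is zero, so $TU=\norm{\Theta}^2U$.
\end{proof}

\subsection{Equivariant Targets}
In general, it remains to express Proposition~\ref{prop:gap} in terms of the
representations.

\begin{theorem}[{\citealp[Theorem~13]{ez}}]\label{thm:main}
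    In the setting of Section~\ref{sec:prelim}, let
    \[
        J_\G=\int_\G\big(\chi_\phi(g)\psi(g)+\psi(g^2)\big)\dd\lambda(g).
    \]
    Then, for every $n\ge1$,
    \begin{equation}\label{eq:main}
        \E[\Delta(f_W,f_{\overline{W}})]
        =\sigma_X^2\,\beta\Big((d+1)\norm{\Theta}^2-\tr(J_\G\Theta^\top\Theta)\Big)
        +\sigma_\xi^2\,r\,\big(dk-(\chi_\psi|\chi_\phi)\big),
    \end{equation}
    and both terms are non-negative. In particular:
    \begin{itemize}
        \item For $n>d+1$, the expected gap equals
        \[
            \sigma_\xi^2\,\frac{dk-(\chi_\psi|\chi_\phi)}{n-d-1}.
        \]
        \item For $d-1\le n\le d+1$ and $\sigma_\xi>0$, it is infinite unless
        every linear map $\R^d\to\R^k$ is equivariant. So it is infinite whenever
        $f_W$ can fail to be equivariant.
        \item For $n<d-1$, it equals
        \[
            \sigma_X^2\frac{n(d-n)}{d(d-1)(d+2)}
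            \Big((d+1)\norm{\Theta}^2-\tr(J_\G\Theta^\top\Theta)\Big)
            +\sigma_\xi^2\,\frac{n\big(dk-(\chi_\psi|\chi_\phi)\big)}{d(d-n-1)}.
        \]
    \end{itemize}
\end{theorem}

The condition $\sigma_\xi>0$ in the second case is implicit in the original
statement. The following example shows that it is necessary.
Formula~\eqref{eq:main} holds with or without noise.

\begin{example}[No noise at the threshold]
    Take $d=2$, $k=n=1$ and $\sigma_\xi=0$. Let the group of order two change the
    sign of the first input coordinate, let $\psi$ be trivial and let
    $\Theta=e_2$. The training input makes a uniformly distributed angle $t$ with
    $e_1$, and $W-\overline{W}=(\cos t\sin t)\,e_1$. Almost surely $f_W$ is not
    invariant, yet the expected gap is $\sigma_X^2/8$. This agrees
    with~\eqref{eq:main}, since $\beta=1/8$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
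    The orthogonal projection onto $A$ is $I-\Psi$, so any linear operator $F$ on
    $\R^{d\times k}$ satisfies
    \begin{equation}\label{eq:restrict}
        \sum_j\inner{U_j}{FU_j}=\tr((I-\Psi)F)
        =\tr(F)-\int_\G\tr(\rho(g)F)\dd\lambda(g).
    \end{equation}
    By~\eqref{eq:traces} we have $\tr\rho(g)=\chi_\phi(g)\chi_\psi(g)$, so $F=I$
    gives $\dim A=dk-(\chi_\psi|\chi_\phi)$.

    Now take $F=T$. Using $\phi(g)\Theta=\Theta\psi(g)$ in the first line
    and~\eqref{eq:traces} in the second,
    \begin{equation}\label{eq:character}
    \begin{aligned}
        \rho(g)TU
        &=\phi(g)\,U\,\big(\Theta^\top\Theta\psi(g)^\top\big)
          +\big(\Theta\psi(g)\big)\,U^\top\big(\Theta\psi(g)^\top\big),\\
        \tr(\rho(g)T)
        &=\chi_\phi(g)\tr\big(\psi(g)\Theta^\top\Theta\big)
          +\tr\big(\psi(g^2)\Theta^\top\Theta\big).
    \end{aligned}
    \end{equation}
    At the identity element this is $\tr(T)=(d+1)\norm{\Theta}^2$, and its
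    integral over $\G$ is $\tr(J_\G\Theta^\top\Theta)$. Substituting
    into~\eqref{eq:restrict} and then into Proposition~\ref{prop:gap}
    gives~\eqref{eq:main}. The three cases follow from the definitions of $\beta$
    and $r$, since $\dim A=0$ exactly when every linear map is equivariant.
\end{proof}

The proof also covers the extension to other input distributions noted by
\citet{ez}. If $X$ has an $O(d)$-invariant density and covariance
$\sigma_X^2I_d$, then~\eqref{eq:main} holds with
$r=\sigma_X^2\E[\norm{\x^+}^2]/d$. Gaussianity is used only to evaluate this
number.

\appendix
\section{A Useful Fact}\label{sec:facts}
\begin{lemma}\label{lem:inverse}
    For every $U\in\R^{d\times k}$ we have
    $\sigma_X^2\E[\norm{(\x^+)^\top U}^2]=r\norm{U}^2$.
\end{lemma}
\begin{proof}
    By scaling, assume $\sigma_X=1$. For $R\in O(d)$, the matrix
    $R^\top\x^+=(\x R)^+$ has the same law as $\x^+$. So
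    $\E[\norm{(\x^+)^\top v}^2]$ takes the same value for all unit vectors $v$,
    and summing over a basis shows that this value is $\E[\norm{\x^+}^2]/d$.
    Treating the columns of $U$ one at a time, it suffices to prove that
    $\E[\norm{\x^+}^2]=rd$.

    Let $Z$ be whichever of $\x$ and $\x^\top$ has $m=\min(n,d)$ columns, and
    call the columns $z_1,\dots,z_m$. Then $\norm{Z^+}=\norm{\x^+}$ and, almost
    surely, $Z^+=(Z^\top Z)^{-1}Z^\top$. The $i$th row of $Z^+$ lies in the span
    of the columns of $Z$, is orthogonal to $z_j$ for $j\ne i$, and has inner
    product $1$ with $z_i$. It therefore equals $y_i^\top/\norm{y_i}^2$, where
    $y_i$ is the component of $z_i$ orthogonal to the other columns. Hence
    $\norm{Z^+}^2=\sum_i\norm{y_i}^{-2}$.

    Given the other columns, $y_i$ is a standard Gaussian vector in a space of
    dimension $\nu=|n-d|+1$. Thus
    \[
        \E[\norm{y_i}^{-2}]
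        =\int_0^\infty\E\big[e^{-t\norm{y_i}^2}\big]\dd t
        =\int_0^\infty(1+2t)^{-\nu/2}\dd t
        =\begin{cases}
            1/(\nu-2) & \nu>2\\
            \infty & \nu\le2 .
        \end{cases}
    \]
    Summing over the $m$ values of $i$ gives $rd$.
\end{proof}

\end{document}
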